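# Early Stage Convergence Implies Global Convergence of Training Narrow ReLU Networks on Connected Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks of arbitrary width, with both layers trained under the logistic loss, on linearly separable data. Existing global convergence results for narrow ReLU classifiers restrict the angles between samples. We assume instead that each class is connected, in the sense of an isoperimetric inequality. This covers all log-concave classes, even without a margin. We prove a gradient lower bound that holds at every point of parameter space. It implies that the loss along gradient flow tends either to $0$ or to $\log 2$, the loss of the zero function. Hence any early descent below $\log 2$ continues to zero loss. From random initialization, width $O(\log(1/\delta))$ suffices with probability $1-\delta$, whatever the dimension, sample size and margin. Under an anti-concentration condition, GD and SGD reach any accuracy with polynomially many samples and iterations. With within-class mixup, SGD fits every linearly separable training set at the same width.

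## 1 Introduction

Gradient methods train neural networks that are far narrower than the kernel theory [2, 3] requires. For narrow networks, the two ends of training are the best understood. Wang and Ma [1] proved that the loss descends quickly at the beginning. At the other end, convergence is known once the loss is below about $1/n$, so that all $n$ samples are already classified correctly [5, 6].

The stage in between is difficult even for linearly separable data. A sample on which every ReLU is inactive gives no gradient to the hidden layer, so a network can fit part of the data and abandon the rest. Wang and Ma exclude this by assuming $y_iy_jx_i^\top x_j\ge0$ for all pairs, which makes the activation patterns freeze after one step. This assumption fails for uniform data on a ball labeled by a halfspace. We therefore ask:

> *When a narrow ReLU network is trained on linearly separable data, with no restriction on angles,*
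> *1. How far must the loss descend in the early stage to guarantee convergence to zero?*
> *2. Can GD and SGD converge globally, in polynomial time, at a width that does not depend on the data?*

Our answers rest on connectedness of the two classes.

**Main Theorem 1** (Informal statement of Theorems 5.3 and 5.4). *If the classes are connected and linearly separable, then at every width and every parameter,*
$$(1+\|\theta\|)\,\|\nabla L(\theta)\|\ \ge\ c\min\{L(\theta),\,|L(\theta)-\log2|\},$$
*where $c>0$ depends only on the data. Every gradient flow whose loss ever falls below $\log 2$ converges to zero loss.*

**Main Theorem 2** (Informal statement of Theorems 5.6 and 5.7). *Let the width be $m=\Omega(\log(1/\delta))$. For connected, linearly separable, anti-concentrated classes, GD and SGD from random initialization reach training and test loss $\varepsilon$ in polynomial time, with probability $1-\delta$. With within-class mixup, SGD reaches training loss $\varepsilon$ on every linearly separable training set, in time polynomial in the dimension, the inverse margin and $1/\varepsilon$.*

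The threshold $\log2$ is optimal, since $\theta=0$ is stationary. Neither theorem requires the weights to stay near initialization or the activation patterns to stabilize.

Our analysis does not follow individual activation patterns. Separability prevents the gradients of different samples from cancelling, so the gradient in parameter space controls the variation of the loss in input space. At an almost stationary point, the loss is therefore almost constant on each connected class. The output layer then shows that this constant is close to $0$ or to $\log2$.

## 2 Related Work

For data with margin $\gamma_0$, ReLU networks of width polynomial in $1/\gamma_0$ and $\log n$ can be analyzed near their initialization [3]. Telgarsky [4] reduced this width to $\tilde O(\gamma_0^{-2})$. Our width does not depend on the margin, which may be zero.

Testing the gradient against the separating vector is a perceptron argument, used for hidden layers by Gori and Tesi [7]. It gives convergence at any width when the derivative of the activation is bounded away from zero, as for leaky ReLU [8, 9, 10]. For ReLU, Brutzkus et al. [8] showed that the hinge loss has bad local minima on every finite separable dataset. Wang, Giannakis and Chen [11] obtain convergence by injecting noise into the activation indicators.

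With small initialization, global convergence is known for orthogonally separable data [12, 1, 13], and for a linear regression target with two hidden units [16]. The initial alignment of neurons has been described for general data [15, 14], but it can lead to spurious stationary points at every width [14].

The closest use of connectedness is by Long, Yin and Xin [17]. They consider the hinge loss, a fixed output layer, and classes with densities on annuli in mutually orthogonal subspaces. They show that nondegenerate critical points are global, and prove convergence assuming bounded weights. We need neither orthogonality nor boundedness, and our bound is quantitative. A comparison between input gradients and first-layer gradients, one sample at a time, appears in Ma and Ying [18].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The letters $c,C,C_1,C_2$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants.

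A bounded Borel function $H\ge0$ is an *upper gradient* of a Lipschitz function $h:\mathbb R^d\to\mathbb R$ if $|h(x)-h(x')|$ is at most the arc-length integral of $H$ along every Lipschitz curve from $x$ to $x'$. Then $H\ge\|\nabla h\|$ Lebesgue-almost everywhere. This notion lets us treat distributions without densities.

### 3.2 Problem settings

Let $(x,y)\sim\mathcal P$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. As in [1], the two classes have equal mass, which balanced sampling can always arrange. The class-conditional laws are $\mathcal P_\pm$, with expectations $\mathbb E_\pm$. Put $z=(x,1)/\sqrt2$, so that $\|z\|\le1$. The model and the loss are
$$f(x;\theta)=a_0+\sum_{k=1}^m a_k\sigma(w_k^\top z),\qquad L(\theta)=\mathbb E\,\ell(yf(x;\theta)),$$
where $\sigma$ is ReLU, $\ell(s)=\log(1+e^{-s})$, and $\theta=(a,W)$ with $a=(a_0,\dots,a_m)$ and $W=(w_1,\dots,w_m)$.

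Let $u=-\ell'(yf)=1/(1+e^{yf})$. The gradient is given by
$$-\partial_{a_0}L=\mathbb E[yu],\qquad -\partial_{a_k}L=\mathbb E[yu\,\sigma(w_k^\top z)],\qquad -\nabla_{w_k}L=a_k\mathbb E[yu\,s_k(x)z].\tag{1}$$
The *gate* $s_k(x)\in[0,1]$ is a Borel function that equals $1$ where $w_k^\top z>0$ and $0$ where $w_k^\top z<0$.

A *gradient flow* (GF) is an absolutely continuous curve with $\dot\theta=-\nabla L(\theta)$ for almost every $t$, for some choice of gates at each time. Our convergence results hold for all such curves.

GD takes steps of constant size $\eta$ on the empirical loss $\hat L$ of $n$ i.i.d. samples. SGD uses batches drawn independently and uniformly from these samples. Both use $\sigma'(0)=0$ and train all parameters.

At initialization, $a_0=0$ and the $w_k$ are independent and uniform on the sphere of radius $r=\kappa/\sqrt m$. We consider two choices for the other weights:

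- **(I1)** $a_k=0$ for all $k$.
- **(I2)** $a_k=\pm1/\sqrt m$ with independent uniform signs. This is the scaling of [1].

## 4 Early Stage Convergence

The early stage needs only separability.

**Assumption 4.1.** There is a unit vector $v\in\mathbb R^{d+1}$ such that $\gamma:=y\,v^\top z>0$ almost surely.

We say that the data have *margin* $\gamma_0$ if $\gamma\ge\gamma_0>0$ almost surely. A margin is assumed only where stated. Put
$$\mu=\frac{\mathbb E\gamma}{8\sqrt{d+1}}.$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds.*

*(i) Under (I1) with any $\kappa>0$, with probability at least $1-2^{-m}$, every GF has $L(\theta(t))<\log2$ for all $t>0$.*

*(ii) Under (I2) with $0<\kappa\le\mu^4/(200m)$, with probability at least $1-e^{-m/22}$, every GF has $L(\theta(1))\le\log2-\kappa$.*

These descents are small. The next section shows that they suffice.

## 5 Global Convergence

### 5.1 Connected classes

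**Assumption 5.1.** Assumption 4.1 holds, and there is $\psi\in(0,1]$ such that, for both classes and every Lipschitz $h$ with upper gradient $H$,
$$\psi\,\mathbb E_\pm|h-\mathbb E_\pm h|\le\mathbb E_\pm[\gamma H].$$

This is Cheeger's inequality with weight $\gamma$. It says that no class splits into two pieces along a cut of negligible size.

**Proposition 5.2.** *Under Assumption 4.1, Assumption 5.1 holds in the following cases.*

*(i) Both classes have log-concave densities. Then $\psi\gtrsim\min_\pm\mathbb E_\pm\gamma/d$.*

*(ii) The margin is $\gamma_0$, and each class is the image of a standard Gaussian, of any dimension, under a $\Lambda$-Lipschitz map with $\Lambda\ge1$. Then $\psi\gtrsim\gamma_0/\Lambda$.*

Case (i) includes the two classes cut from any log-concave distribution on the ball by a hyperplane. Case (ii) allows curved, nonconvex and low-dimensional classes.

### 5.2 Gradient flow

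**Theorem 5.3** (Gradient lower bound). *Under Assumption 5.1, for every $m\ge1$, every $\theta$ and every choice of gates,*
$$(1+\|\theta\|)\,\|\nabla L(\theta)\|\ \ge\ \frac{\psi}{14}\min\{L(\theta),\,|L(\theta)-\log2|\}.$$

**Theorem 5.4.** *Under Assumption 5.1, the loss along every GF converges to $0$ or to $\log2$. In particular, it converges to $0$ on the events of Theorem 4.2.*

The gradient bound and the dichotomy hold, with the same proofs, for every nondecreasing, Lipschitz, piecewise $C^1$ activation.

### 5.3 GD and SGD

In discrete time we also need the data not to concentrate near hyperplanes.

**Assumption 5.5.** There is $\rho\ge1$ with $\mathbb P(|w^\top z|\le t)\le\rho t$ for all unit vectors $w$ and all $t>0$.

**Theorem 5.6.** *Suppose Assumptions 5.1 and 5.5 hold. Use (I1) with $\kappa\in(0,1]$, let $\varepsilon,\delta\in(0,\frac12)$, and put*
$$K=\max\{2,m,d,\rho,1/\psi,1/\kappa,\log(1/\delta)\}.$$

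*(i) Let $n\ge(K/\varepsilon)^C$ and $\eta\le(\varepsilon/K)^C$. Run GD, or SGD with any batch size. With probability at least $1-e^{-m/11}-\delta$, one of the first $(K/\varepsilon)^C/\eta$ iterates has $L\le\varepsilon$ and $\hat L\le2\varepsilon$.*

*(ii) Suppose the margin is at least $1/K$, and put $\bar K=K\log(e/\varepsilon)$. For GD, the same conclusion holds with $n\ge\bar K^C/\varepsilon^2$, $\eta\le\bar K^{-C}$ and $\bar K^C/(\eta\varepsilon)$ iterations.*

For log-concave classes with covariances at least $b^2I$, we have $\rho\lesssim1/b$ and $\psi\gtrsim b/d$ (Appendix E). Thus a ReLU network of constant width learns halfspaces under all such distributions in polynomial time.

### 5.4 Finite training sets

Now fix $n$ points in the unit ball, $n/2$ in each class, with margin $\gamma_0$. Its classes can be made connected by interpolation, as in SMOTE [20] and the within-class form of mixup [19].

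An *augmented example* is generated as follows. Draw a uniform label, and then independently draw two uniform points $x,x'$ of that class, a uniform $t\in[0,1]$ and a uniform $\zeta$ in the unit ball. The input is
$$X=(1-\varsigma)\big((1-t)x+tx'\big)+\varsigma\zeta .\tag{2}$$

**Theorem 5.7.** *Use (I1) with $\kappa\in(0,1]$, let $\varepsilon,\delta\in(0,\frac12)$, and put $K=\max\{2,m,d,1/\gamma_0,1/\kappa,\log(1/\delta)\}$. Run SGD on independent augmented examples, with $\varsigma=(\varepsilon/K)^{C_1}$ and $\eta\le(\varepsilon/K)^{C_2}$. With probability at least $1-e^{-m/11}-\delta$, one of the first $(K/\varepsilon)^{C_2}/\eta$ iterates has loss at most $\varepsilon$ on the original training set.*

Taking $\varepsilon<(\log2)/n$ gives zero training error.

Augmentation is unnecessary when the gaps within each class are small. Call the training set *$\chi$-connected* if any two points of a class are joined by a chain of points of that class with consecutive distances at most $\chi$.

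**Theorem 5.8.** *Let $\mathcal P$ be the empirical distribution, and use (I2) with $0<\kappa\le\mu^4/(200m)$. Suppose the training set is $\chi$-connected with*
$$\chi\le\frac{c\,\gamma_0^2}{m\log^2\!\big(n/(\kappa\gamma_0)\big)}.$$
*Then, with probability at least $1-e^{-m/22}$, the training loss converges to $0$ along every GF.*

### 5.5 Discussion

Some form of connectedness is needed for the dichotomy.

**Proposition 5.9.** *There is a balanced, linearly separable distribution on three points in the plane, and a GF, whose loss converges to a value in $[\frac12\log2,\log2)$.*

Connectedness and orthogonal separability are incomparable conditions, and our model has biases, so we do not recover the global theorems of [1] as special cases. Their condition controls each activation pattern. Ours lets the patterns change arbitrarily and excludes every intermediate loss level at which training could stop.

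## 6 Proof Sketch and Techniques

### 6.1 Main techniques in the proof of Theorem 5.3

Define
$$N(x)=\sum_k|a_k|\,\|w_k\|\,s_k(x),\qquad S(x)=\sum_k|a_k|\,s_k(x).$$
Moving every $w_k$ in the direction $\operatorname{sgn}(a_k)\|w_k\|v$ harms no sample. This gives $\mathbb E[\gamma uN]\le\|W\|\|\nabla L\|$.

The perceptron argument would now need a lower bound on $N$. There is none, because $N$ vanishes where all neurons are inactive. We use instead that $uN$ is an upper gradient of $x\mapsto\ell(yf(x))$. By Assumption 5.1, a small parameter gradient forces the loss to be nearly constant on each class, including its inactive part.

The derivative in $a_0$ then forces the two constants to agree. Finally, rescaling the output layer changes the loss to first order unless the common constant is near $0$ or $\log2$.

### 6.2 Proof outline of Theorems 5.4 and 5.6–5.8

Along GF we have $\|\theta(t)\|=O(\sqrt t)$. An intermediate limiting loss would thus give $\|\nabla L\|^2=\Omega(1/t)$, which is not integrable. This proves Theorem 5.4, but gives only an exponential time bound.

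For polynomial time we use separability a second time. With a margin, it bounds the growth rate of $\|a\|^2$ by $\|\nabla L\|$ times a factor that is only logarithmic in $\|\theta\|$. Together with Theorem 5.3, this keeps $\|\theta\|$ polylogarithmic in $1/\varepsilon$. Without a margin, the bound is polynomial. The argument tolerates errors in the gradient, so it covers finite samples and SGD.

For Theorem 5.7, the segments in (2) give Assumption 5.1. For Theorem 5.8, the weights grow so slowly that the network cannot resolve gaps of size $\chi$ before it has fitted all the data.

## 7 Conclusion and Future Work

For connected, linearly separable classes, early stage convergence of a two-layer ReLU network implies global convergence at every width. The results are limited to two classes and linear separability. Our discrete-time theorems use (I1), and their polynomial exponents are not optimized. It remains open which nonlinear decision boundaries and deeper architectures admit a bound like Theorem 5.3.

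---

## A Proof details of Theorem 4.2

### A.1 Preparation

Throughout the appendices, $\Gamma=\|\nabla L(\theta)\|$ and $G(w)=\frac12\mathbb E[y\sigma(w^\top z)]$.

**Chain rule.** If $p(t)$ is absolutely continuous, then $p'=0$ almost everywhere on $\{p=0\}$. So $(\sigma\circ p)'=sp'$ almost everywhere, for any gate $s$. Applied to curves in input space, this shows that $uN$ is an upper gradient of $x\mapsto\ell(yf(x))$ for each fixed $y$.

Applied to curves in parameter space, with Fubini's theorem and dominated convergence, it gives the chain rule for $L$ and $G$, for any gates. Along GF, therefore,
$$L(\theta(0))-L(\theta(t))=\int_0^t\Gamma^2,\qquad\|\theta(t)-\theta(0)\|^2\le t\,\big(L(\theta(0))-L(\theta(t))\big).\tag{3}$$

**Balance.** By (1),
$$w_k^\top\nabla_{w_k}L=a_k\,\partial_{a_k}L.\tag{4}$$
Hence $\|w_k\|^2-a_k^2$ is constant along GF.

**Lemma A.1.** *If $w$ is uniform on the sphere of radius $r$, then $\mathbb P(G(w)\ne0)\ge\frac12$ and $\mathbb P(|G(w)|\ge\mu r)\ge\frac3{32}$.*

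*Proof.* Let $\bar z=\mathbb E[yz]$. Then $\|\bar z\|\ge v^\top\bar z=\mathbb E\gamma>0$, and $G(w)-G(-w)=\frac12w^\top\bar z$. This difference is almost surely nonzero, so symmetry gives the first claim.

The variable $Z=(w^\top\bar z)^2$ has $\mathbb EZ=r^2\|\bar z\|^2/(d+1)$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/4$ with probability at least $3/16$. On that event, $\max\{|G(w)|,|G(-w)|\}\ge\mu r$. Symmetry gives the second claim. ∎

### A.2 Early stage convergence

*Proof of Theorem 4.2.* (i) Initially $L=\log2$ and $\partial_{a_k}L=-G(w_k)$. By Lemma A.1, $\nabla_aL\ne0$ with probability at least $1-2^{-m}$. Since $\nabla_aL$ is continuous, (3) proves the claim.

(ii) With probability at least $1-(61/64)^m\ge1-e^{-m/22}$, some neuron satisfies $\epsilon G(w_k(0))\ge\mu r$, where $\epsilon=\operatorname{sgn}a_k(0)$. Write $w=w_k$. We follow its alignment, as in [15, 14].

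Suppose $L(\theta(1))>\log2-\kappa$. Initially $|f|\le\kappa$, so $L(\theta(0))\le\log2+\kappa$. By (3), $\|\theta(t)-\theta(0)\|\le\sqrt{2\kappa}$ on $[0,1]$. Consequently, on this interval,
$$|f|\le4\sqrt\kappa,\qquad|u-\tfrac12|\le\sqrt\kappa,\qquad\epsilon a_k\ge\frac1{2\sqrt m}.$$
Thus $\dot w=|a_k|(D+E)$, where $D=\frac\epsilon2\mathbb E[ys_kz]$ and $\|E\|\le\sqrt\kappa\le\mu/4$.

Let $p=\epsilon G(w)/\|w\|=D^\top w/\|w\|$, and let $D_\perp$ be the component of $D$ orthogonal to $w$. As long as $p\ge\mu/2$,
$$\frac{d\|w\|}{dt}\ge\frac{|a_k|\mu}4,\qquad
\dot p=\frac{|a_k|\,(\|D_\perp\|^2+D_\perp^\top E)}{\|w\|}\ge-\frac{|a_k|\kappa}{4\|w\|}\ge-\frac\kappa\mu\frac{d\log\|w\|}{dt}.$$
Also $\log(\|w\|/r)\le\sqrt{2\kappa}/r=\sqrt{2m/\kappa}$. Hence $p\ge\mu-\sqrt{2m\kappa}/\mu\ge0.9\mu$, and the condition $p\ge\mu/2$ persists on $[0,1]$. It follows that $\|w(1)\|-r\ge\mu/(8\sqrt m)>\sqrt{2\kappa}$, a contradiction. ∎

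## B Proof details of Theorems 5.3 and 5.4

### B.1 Gradient lower bound

**Lemma B.1.** *Under Assumption 4.1, $\mathbb E[\gamma uN]\le\|W\|\Gamma$ and $\mathbb E[\gamma uS]\le\sqrt m\,\Gamma$.*

*Proof.* By (1),
$$-\operatorname{sgn}(a_k)\,v^\top\nabla_{w_k}L=|a_k|\,\mathbb E[\gamma us_k].\tag{5}$$
Sum over $k$ with weights $\|w_k\|$ or $1$, and apply Cauchy–Schwarz. ∎

Define the $2$-Lipschitz function $\varphi(l)=\min\{\frac l2,\frac{\log2-l}2,2(\log2-l)\}$.

**Lemma B.2.** *For all $s\in\mathbb R$,*
$$\varphi(\ell(s))\le\frac s{1+e^s}\le\log2-\ell(s).$$

*Proof.* Regard the middle term as a function $\Phi$ of $l=\ell(s)$. Then $\Phi(0+)=\Phi(\log2)=0$ and
$$\Phi'(l)=\frac s{1+e^{-s}}-1.$$
Thus $\Phi(l)+l$ is maximal at $l=\log2$, which gives the upper bound.

For $l\ge\log2$ we have $s\le0$ and $\Phi'\ge-2$, which gives the lower bound there. On $(0,\log2]$, the derivative $\Phi'$ increases with $s$, so $\Phi$ is concave in $l$. At the midpoint it equals $(1-2^{-1/2})\log(1+\sqrt2)>\frac14\log2$. Hence $\Phi\ge\varphi$ on this interval too. ∎

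Below, $\ell$ also denotes the random variable $\ell(yf)$. Put
$$V_\pm=\mathbb E_\pm|\ell-\mathbb E_\pm\ell|,\qquad V=\tfrac12(V_++V_-).$$
By (1),
$$\mathbb E[uyf]=-\langle a,\nabla_aL\rangle.\tag{6}$$

**Lemma B.3.** *If $L\le\log2$, then $\min\{L,\log2-L\}\le(2\|a\|+8)\Gamma+12V$.*

*Proof.* Let $b=\frac12|\mathbb E_+\ell-\mathbb E_-\ell|$. Since $u=1-e^{-\ell}$, the derivative in $a_0$ gives $|\mathbb E_+e^{-\ell}-\mathbb E_-e^{-\ell}|\le2\Gamma$. Since $e^{-l}$ is $1$-Lipschitz on $[0,\infty)$,
$$b\le2e^{-L}\sinh b=\big|e^{-\mathbb E_+\ell}-e^{-\mathbb E_-\ell}\big|\le2\Gamma+2V.$$
Therefore $\mathbb E|\ell-L|\le V+b\le3V+2\Gamma$. By Lemma B.2 and (6),
$$\tfrac12\min\{L,\log2-L\}=\varphi(L)\le\mathbb E\varphi(\ell)+2\,\mathbb E|\ell-L|\le\|a\|\Gamma+6V+4\Gamma.\qquad∎$$

*Proof of Theorem 5.3.* If $L>\log2$, Lemma B.2 and (6) give $\|a\|\Gamma\ge L-\log2$.

If $L\le\log 2$, apply Assumption 5.1 on each class with $h=\ell(yf)$ and $H=uN$. With Lemma B.1, this gives
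$$V\le\mathbb E[\gamma uN]/\psi\le\|W\|\Gamma/\psi.$$
Substitute this into Lemma B.3 and use $\psi\le1$. ∎

### B.2 Global convergence

*Proof of Theorem 5.4.* By (3), the loss decreases to a limit, $\int_0^\infty\Gamma^2<\infty$, and $(1+\|\theta(t)\|)^2=O(1+t)$. If the limit were neither $0$ nor $\log2$, Theorem 5.3 would bound $(1+t)\Gamma^2$ away from zero for large $t$. This contradicts integrability. ∎

## C Proof details of Theorem 5.6

### C.1 Estimate of parameters

Let $\pi_M$ be the projection of $\mathbb R$ onto $[-M,M]$.

**Lemma C.1.** *If $M\ge1$ and $\|w_k\|\le|a_k|+2$ for all $k$, then*
$$\mathbb E[uyf]\le e^{-M}+\pi_M(a_0)\,\mathbb E[yu]+2M\,\mathbb E[u\min\{1,2S\}].$$

*Proof.* For $s=yf>M$, we have $u(s-M)\le e^{-s}(s-M)\le e^{-M}$. For $s\le M$, we have $s\le\pi_M(s)$. Hence $uyf\le e^{-M}+uy\pi_M(f)$.

Next, $\min\{2M,|a_k|\|w_k\|\}\le4M|a_k|$, as one sees by treating $|a_k|\le2$ and $|a_k|>2$ separately. Summing over the active neurons,
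$$|\pi_M(f)-\pi_M(a_0)|\le\min\{2M,|f-a_0|\}\le2M\min\{1,2S\}.$$
Combine the two estimates and take expectations. ∎

For $R\ge1$ and $r\le1$, let
$$\Omega=\{\theta:\ 1+\|\theta\|\le R,\ \min_k\|w_k\|\ge r/2\},\qquad\beta=4\rho R^2/r.$$

**Lemma C.2.** *Under Assumption 5.5, if $\theta\in\Omega$ and $\|\theta'-\theta\|\le1$, then $\|\nabla L(\theta')-\nabla L(\theta)\|\le\beta\|\theta'-\theta\|$. Moreover, $\nabla_aL$ is $3$-Lipschitz on $\{\|\theta\|\le2\}$.*

*Proof.* We have $\nabla L=-\mathbb E[yu\nabla_\theta f]$ and $\|\nabla_\theta f\|\le\sqrt{1+\|\theta\|^2}$, and $u$ is $\frac14$-Lipschitz in $f$. The change in $u$ therefore contributes at most $R^2\|\theta'-\theta\|$. Also
$$\|\nabla_\theta f(\theta')-\nabla_\theta f(\theta)\|\le\|\theta'-\theta\|+\sum_k|a_k|\,\mathbb I\{s_k\ne s_k'\}.$$
A gate changes only if $|w_k^\top z|\le\|w_k'-w_k\|$, which has probability at most $2\rho\|w_k'-w_k\|/r$. The total constant is at most $R^2+1+2\rho R/r\le\beta$.

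The gates do not appear in $\nabla_aL$. On the ball of radius $2$, the same computation gives the constant $\frac54+1$. ∎

### C.2 Convergence with inexact gradients

Fix $\nu\in(0,1]$ and $\varepsilon\in(0,\frac12)$. Put $\Delta=\nu^2/30$ and $\alpha=\psi\Delta/42$. Choose $R\ge1$ and $\lambda\in(0,1]$ such that, with $\omega=\alpha\varepsilon/R$ and $M=\log(1/\omega)$,
$$\lambda\,\mathbb P(\gamma<\lambda)\le\omega,\qquad R\ge\frac{63\sqrt m\,M^2}{\alpha\lambda}.\tag{7}$$
Set
$$\tau=\frac{2R^2}{\alpha^2\varepsilon},\qquad\xi=\frac{r^2}{8\tau R},\qquad\eta_*=\frac{r^2}{16\rho R^2}.$$

**Lemma C.3.** *Suppose Assumptions 5.1 and 5.5 hold. Let $\theta_0$ satisfy $a=0$, $\|w_k\|=r\le1/\sqrt m$ for all $k$, and $\|\nabla L(\theta_0)\|\ge\nu$. Let $\theta_{t+1}=\theta_t-\eta g_t$ with $\eta\le\eta_*$. Suppose $\|g_t-\nabla L(\theta_t)\|\le\xi$ whenever $\eta t\le\tau$ and $\theta_t\in\Omega$. Then some $t\le\tau/\eta+1$ has $L(\theta_t)\le\varepsilon$ and $\|\theta_t\|\le2R$.*

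*Proof.* Write $L_t,\Gamma_t$ for the values at $\theta_t$, and put $q_t=\sqrt{1+\|a(t)\|^2}$. We show by induction that, as long as $L_0,\dots,L_t>\varepsilon$, the following hold at time $t$:

- (P1) $\eta t\le\tau$.
- (P2) $\sum_k\big|\|w_k\|^2-a_k^2-r^2\big|\le r^2/2$.
- (P3) $3q_t\le R$.
- (P4) $\Gamma_t\ge\alpha L_t/q_t$, and $\Gamma_t\ge\nu/2$ if $L_t>\log2-\Delta$.

They hold at $t=0$. Assume that they hold at all $s\le t$, and that $L_0,\dots,L_{t+1}>\varepsilon$.

By (P2), $r/2\le\|w_k\|\le|a_k|+2$ and $\|\theta_s\|^2\le2q_s^2$. Thus $1+\|\theta_s\|\le3q_s$, and $\theta_s\in\Omega$. We also have $\omega\le\Gamma_s\le R$ and $\xi R\le\omega/16$. So $\|g_s-\nabla L(\theta_s)\|\le\Gamma_s/4$ and $\eta\|g_s\|\le1$. Since $\eta\beta\le\frac14$, Lemma C.2 gives
$$L_{s+1}\le L_s-\tfrac34\eta\Gamma_s^2+\tfrac{25}{32}\beta\eta^2\Gamma_s^2\le L_s-\tfrac12\eta\Gamma_s^2.\tag{8}$$

**Step I. Proof of (P1).** By (8) and (P4),
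$$\frac1{L_{s+1}}-\frac1{L_s}\ge\frac{\eta\alpha^2}{2R^2}.$$
Summing and using $L_{t+1}>\varepsilon$ gives $\eta(t+1)\le\tau$.

**Step II. Proof of (P2).** By (4), one step increases the sum in (P2) by at most $2\eta\xi R+\eta^2\|g_s\|^2$. By (8), $\sum_s\eta\|g_s\|^2\le3$. The total is at most $2\tau\xi R+3\eta\le r^2/2$.

**Step III. Proof of (P3).** By Lemma B.1 and (7),
$$\mathbb E[u\min\{1,2S\}]\le\mathbb P(\gamma<\lambda)+\frac2\lambda\mathbb E[\gamma uS]\le\frac{3\sqrt m\,\Gamma_s}\lambda.$$
Since $e^{-M}=\omega\le\Gamma_s$ and $|\mathbb E[yu]|\le\Gamma_s$, Lemma C.1 gives $\mathbb E[uyf]\le8\sqrt mM\Gamma_s/\lambda$. By (6),
$$q_{s+1}^2-q_s^2\le2\eta\,\mathbb E[uyf]+2\eta\xi R+2\eta^2\Gamma_s^2\le\frac{20\sqrt mM}\lambda\,\eta\Gamma_s.$$
On the other hand, (8) and (P4) give $\log(L_s/L_{s+1})\ge\alpha\eta\Gamma_s/(2q_s)$. Therefore
$$q_{s+1}-q_s\le\frac{q_{s+1}^2-q_s^2}{2q_s}\le\frac{20\sqrt mM}{\alpha\lambda}\log\frac{L_s}{L_{s+1}}.$$
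The logarithms sum to at most $\log(1/\varepsilon)\le M$. Hence $q_{t+1}\le21\sqrt mM^2/(\alpha\lambda)\le R/3$.

**Step IV. Proof of (P4).** If $L_{t+1}\le\log2-\Delta$, apply Theorem 5.3 with $\min\{L,\Delta\}\ge\Delta L$ and $1+\|\theta_{t+1}\|\le3q_{t+1}$.

Otherwise, all earlier losses also exceed $\log2-\Delta$, so $\Gamma_s\ge\nu/2$ for $s\le t$. By (8),
$$\|\theta_{t+1}-\theta_0\|\le\frac54\sum_s\eta\Gamma_s\le\frac5{2\nu}\sum_s\eta\Gamma_s^2\le\frac{5\Delta}\nu=\frac\nu6.$$
At $\theta_0$ we have $\nabla_WL=0$, so $\|\nabla_aL(\theta_0)\|\ge\nu$. Since $\|\theta_0\|\le1$, Lemma C.2 gives $\Gamma_{t+1}\ge\nu/2\ge\alpha$. This proves (P4).

By (P1), some $t\le\tau/\eta+1$ has $L_t\le\varepsilon$. The first such iterate is within distance $1$ of $\Omega$. ∎

**Choice of parameters.** For a sufficiently large absolute constant $C$, condition (7) is satisfied by
$$R=CZ^2,\qquad Z=\frac{m\rho}{\alpha^3\varepsilon},\qquad\lambda=\sqrt{\omega/\rho}.\tag{9}$$
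Indeed, its first part follows from Assumption 5.5. Its second part reads $\sqrt{CZ}\ge63M^2$, and $M\le\log(CZ^3)$.

If the margin is $\gamma_0$, then $\mathbb P(\gamma<\gamma_0)=0$, and we may instead take
$$R=\frac{C\sqrt m}{\alpha\gamma_0}\log^2\frac m{\alpha\gamma_0\varepsilon},\qquad\lambda=\gamma_0.\tag{10}$$

### C.3 Finite samples and stochastic gradients

**Lemma C.4.** *Let $D$ be the number of parameters. With probability at least $1-\delta/2$,*
$$\sup_{\|\theta\|\le2R}\|\nabla\hat L(\theta)-\nabla L(\theta)\|\lesssim RD\sqrt{\frac{\log(Rn/\delta)}n}.$$

*Proof.* Consider the functions $y\,u_\theta\,z_j\,\mathbb I\{w^\top z>0\}$, indexed by $\|\theta\|\le2R$, $w\in\mathbb R^{d+1}$ and $j\le d+1$. They are bounded by $1$ and are $R$-Lipschitz in $\theta$. By Sauer's lemma, the indicators take at most $(n+1)^{d+1}$ patterns on a sample. On any sample, the class thus has a $1/n$-cover in the supremum norm of size at most $(CR^2n)^D(d+1)(n+1)^{d+1}$.

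Symmetrization, the finite-class Rademacher bound and McDiarmid's inequality bound the uniform deviation of this class by $C\sqrt{D\log(Rn/\delta)/n}$. By (1), the gradient error is at most $CR\sqrt{d+1}$ times this deviation. For the coordinate $a_0$, use $w=e_{d+1}$ and $j=d+1$. ∎

*Proof of Theorem 5.6.* By Lemma A.1, $\|\nabla L(\theta_0)\|\ge\nu:=\mu r$ with probability at least $1-(29/32)^m\ge1-e^{-m/11}$. Assumption 5.5 gives $\mathbb E\gamma\ge1/(4\rho)$, so $1/\alpha$ is polynomially bounded in $K$.

With (9), the quantities $R,\tau,1/\xi,1/\eta_*$ are polynomially bounded in $K/\varepsilon$. With (10), the quantities $R,\varepsilon\tau,\varepsilon/\xi,1/\eta_*$ are polynomially bounded in $\bar K$. In both cases, the stated sample size makes the error in Lemma C.4 at most $\xi/3$. For GD, Lemma C.3 now applies directly.

For SGD, let $\eta_1=\min\{\eta_*,\xi/(6\beta R)\}$, and group the steps into blocks of length $J=\lfloor\eta_1/\eta\rfloor$. A block is one step of size $J\eta\in[\eta_1/2,\eta_1]$ along the average of its stochastic gradients.

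Suppose a block starts at $\theta\in\Omega$. By induction within the block, its gradients have norm at most $2R$, and its iterates stay within $2R\eta_1\le1$ of $\theta$. The average gradient differs from $\nabla L(\theta)$ by three terms:

- The movement within the block contributes at most $2\beta R\eta_1\le\xi/3$, by Lemma C.2.
- The error of the empirical gradient contributes at most $\xi/3$.
- The rest is an average of $J$ martingale differences of norm at most $4R$. By Azuma's inequality in each coordinate, its norm exceeds $\xi/3$ with probability at most $2D\exp(-J\xi^2/(288DR^2))$.

There are at most $2\tau/\eta_1+1$ relevant blocks. For $\eta\le(\varepsilon/K)^C$, their total failure probability is at most $\delta/2$. Apply Lemma C.3 to the endpoints of the blocks.

Finally, $\hat L(0)=L(0)$. Integrating the gradient error along the segment from $0$ gives $|\hat L-L|\le2R\xi/3\le\varepsilon$ at the resulting iterate. ∎

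## D Proof details of Theorems 5.7 and 5.8

### D.1 Within-class mixup

*Proof of Theorem 5.7.* Let $Y=(1-t)x+tx'$ in (2), and take $\varsigma\le\gamma_0/4$. Since $\|X-Y\|\le2\varsigma$, the augmented distribution has margin $\gamma_0/2$.

**Step I. The assumptions.** Fix a class. For any two points $p,p'$ on the segment $[x,x']$,
$$|h(p)-h(p')|\le2\int_0^1H((1-s)x+sx')\,ds.\tag{11}$$
The right side has expectation $2\mathbb EH(Y)$. Let tildes denote independent copies. Applying (11) along $Y\to x\to\tilde x\to\tilde Y$ gives $\mathbb E|h(Y)-h(\tilde Y)|\le6\mathbb EH(Y)$.

Apply this to $h((1-\varsigma)\,\cdot+\varsigma\zeta)$ with $\zeta$ fixed. Then resample $\zeta$ with $\tilde Y$ fixed, using (F1) of Appendix F for the uniform law on the ball. We obtain
$$\mathbb E|h(X)-\mathbb Eh(X)|\le\mathbb E|h(X)-h(\tilde X)|\lesssim\mathbb EH(X).$$
Hence Assumption 5.1 holds with $\psi=c\gamma_0$.

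Given $Y$, the law of $X$ is log-concave with covariance $\varsigma^2I/(d+2)$. By Lemma E.1, Assumption 5.5 holds with $\rho\lesssim\sqrt d/\varsigma$.

**Step II. Training.** Take $\nu=r\gamma_0/(16\sqrt{d+1})$, and use (10) with margin $\gamma_0/2$ and a target loss $\varepsilon'$. The resulting $R$ does not depend on $\varsigma$, and is polynomially bounded in $K$ and $\log(1/\varepsilon')$.

We can therefore choose $\varepsilon'=(\varepsilon/K)^C$ such that $5e^4R^2\varepsilon'\le\varepsilon$, and then $C_1$ such that $\varsigma\le\min\{\gamma_0/4,R^{-2}\}$. The SGD argument of Appendix C.3 applies, now with no empirical error. It gives an iterate with augmented loss at most $\varepsilon'$ and $\|\theta\|\le2R$.

**Step III. The original loss.** At this iterate, $N\le2R^2$ and $f$ is $2R^2$-Lipschitz, so $|f(X)-f(Y)|\le4$. Since $|\ell'|\le\ell$, the function $\log\ell$ is $1$-Lipschitz. Thus $\mathbb E\ell(yf(Y))\le e^4\varepsilon'$. Applying (11) with $H=uN\le2R^2\ell$ gives
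$$\mathbb E\ell(yf(x))\le(1+4R^2)\,\mathbb E\ell(yf(Y))\le\varepsilon.\qquad∎$$

### D.2 Connected training sets

*Proof of Theorem 5.8.* Work on the event of Theorem 4.2(ii). Put
$$M=C\log\frac n{\kappa\gamma_0},\qquad T=e^M,\qquad A=\frac{\sqrt mM}{\gamma_0}.$$
For a small enough $c$, the hypothesis gives $\chi\le1/(121A^2)$.

**Step I. Norm bound.** By (4), $a_k^2-\|w_k\|^2$ is a positive constant. Hence the signs of $a_1,\dots,a_m$ are fixed, and $\|w_k\|\le|a_k|$. Summing and integrating (5) gives
$$\gamma_0\int_0^t\mathbb E[uS]\le\sum_k\operatorname{sgn}(a_k)\,v^\top(w_k(t)-w_k(0))\le\sqrt m\,(\|a(t)\|+1).$$
Since $\dot a_0=\mathbb E[yu]$, we also have $\int_0^t\pi_M(a_0)\mathbb E[yu]\le M|a_0(t)|$. Integrating Lemma C.1 and using (6), we get, for $t\le T$,
$$\|a(t)\|^2\le3+2M\|a(t)\|+8A(\|a(t)\|+1).$$
So $\|a\|\le11A$ and $1+\|\theta\|\le17A$ on $[0,T]$. In particular, $f$ is $121A^2$-Lipschitz in $x$.

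**Step II. Variation along chains.** Let $x_i,x_j$ belong to the same class, with $\|x_i-x_j\|\le\chi$. Subscripts denote values at these points. We have $|f_i-f_j|\le1$, so $u_i$ and $u_j$ differ by at most a factor $e$.

A neuron inactive at both points contributes nothing to $f_i-f_j$. Hence $|f_i-f_j|\le\chi(N_i+N_j)$, and
$$|\ell_i-\ell_j|\le\max\{u_i,u_j\}\,|f_i-f_j|\le e\chi\,(u_iN_i+u_jN_j).$$
Sum along a chain without repeated points. By Lemma B.1,
$$V\le2e\chi\sum_iu_iN_i\le n\,\mathbb E[uN]\le n\|W\|\Gamma/\gamma_0.$$

**Step III. Convergence.** By (3), some $t\in[1,T]$ has $\Gamma^2\le2/T$. At that time $L\le\log2-\kappa$, so Lemma B.3 gives
$$\min\{L,\kappa\}\le\frac{340\,nA}{\gamma_0}e^{-M/2}<\frac\kappa{2n}.$$
The last inequality holds for large $C$, because $m\le1/\kappa$.

From then on $L<1/(2n)$, so every $\ell_i\le\frac12$ and $\varphi(\ell_i)\ge\ell_i/6$. Lemma B.2 and (6) give $\|a\|\Gamma\ge L/6$. The integrability argument of Appendix B.2 now shows that $L\to0$. ∎

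## E Proof details of Propositions 5.2 and 5.9

*Proof of Proposition 5.2.* (i) Fix a class, with density $p$ and centroid $x_0$, and let $\mathbb E$ denote its expectation. On this class $\gamma$ is affine, so $\gamma(x_0)=\mathbb E\gamma$.

The density proportional to $\gamma p$ is log-concave. By (F1), there is $b\in\mathbb R$ such that $\phi=|h-b|$ satisfies
$$\mathbb E[\gamma\phi]\lesssim\mathbb E[\gamma H].\tag{12}$$

We remove the weight on the left. Let $T_sx=(1-s)x+sx_0$. Log-concavity and (F2) give $p(T_sx)\ge p(x)^{1-s}p(x_0)^s\ge e^{-ds}p(x)$. The function $F=\gamma\phi$ is nonnegative on the support, so a change of variables gives
$$\mathbb EF(T_sx)\le e^{ds}(1-s)^{-d}\,\mathbb EF(x).$$
Equality holds at $s=0$, and $F$ is Lipschitz on the ball. Differentiating at $s=0$ gives $\mathbb E\langle\nabla F,x_0-x\rangle\le2d\,\mathbb EF$. Almost everywhere on the support,
$$\langle\nabla F,x_0-x\rangle\ge(\mathbb E\gamma-\gamma)\phi-2\gamma H.$$
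Together with (12), this yields
$$\mathbb E\gamma\cdot\mathbb E\phi\le(2d+1)\mathbb E[\gamma\phi]+2\mathbb E[\gamma H]\lesssim d\,\mathbb E[\gamma H].$$
Finally, $\mathbb E|h-\mathbb Eh|\le2\mathbb E\phi$.

(ii) Let $F$ be the $\Lambda$-Lipschitz map. Then $\Lambda\,H\circ F$ is an upper gradient of $h\circ F$. Apply (F4) and $H\le\gamma H/\gamma_0$. ∎

**Lemma E.1.** *A log-concave law on the unit ball with covariance at least $b^2I$ satisfies Assumption 5.5 with $\rho\lesssim1/b$.*

*Proof.* Write a unit vector as $w=(w',w'')\in\mathbb R^d\times\mathbb R$. If $\|w'\|\ge\frac14$, then $w^\top z$ has density $O(1/b)$ by (F3). Otherwise $|w^\top z|\ge\frac12$ on the ball, so the probability in Assumption 5.5 is at most $2t$. ∎

Assumption 5.5 is preserved by mixtures, and it implies $\mathbb E_\pm\gamma\ge1/(8\rho)$. This proves the estimates stated after Theorem 5.6.

*Proof of Proposition 5.9.* Put mass $\frac14$ on each of the positive points $x_1=(\frac45,\frac35)$ and $x_2=(-\frac45,\frac35)$, and mass $\frac12$ on the negative point $x_3=0$. A horizontal line separates the classes.

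Take $m=1$ and $w_1=b\,(\frac45,\frac35,0)$, starting from $a_0=0$ and $a_1=b=1$. For $b>0$, the neuron is active at $x_1$, inactive at $x_2$, and at its kink at $x_3$. Choose the gate $u_1/(2u_3)$ at $x_3$. By (1), the flow preserves the direction of $w_1$ and reduces to the smooth system
$$\dot b=\frac{a_1u_1}{4\sqrt2},\qquad\dot a_1=\frac{b\,u_1}{4\sqrt2},\qquad\dot a_0=\frac{u_1+1-3u_3}4,\qquad u_3=\frac1{1+e^{-a_0}}.$$
Along its solution, $a_1,b>0$ and $u_3\ge\frac13$. Hence $u_1\le1-u_3\le2u_3$, the gate lies in $[0,1]$, and the solution is a GF.

The initial loss is below $\log2$. Since $f(x_2)=f(x_3)=a_0$ at all times,
$$L\ge\tfrac14\big(\ell(a_0)+\ell(-a_0)\big)\ge\tfrac12\log2.\qquad∎$$

## F Some Basic Inequalities

We use the following published results.

- **(F1)** For a log-concave density supported in the unit ball and a Lipschitz $h$ with median $b$, we have $\mathbb E|h-b|\lesssim\mathbb E\|\nabla h\|$. This is the functional form of the isoperimetric inequality in [21].
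- **(F2)** A log-concave density $p$ on $\mathbb R^d$ with centroid $x_0$ satisfies $\sup p\le e^dp(x_0)$ [22].
- **(F3)** One-dimensional marginals of log-concave laws are log-concave, and a log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [23].
- **(F4)** For a standard Gaussian vector $g$ and a Lipschitz $h$, we have $\mathbb E|h(g)-\mathbb Eh(g)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla h(g)\|$ [24].
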